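# Foresight Is Worth Only a Bounded Margin: Shiftable Control Barrier Functions for Compact Constraints Moved by Equivariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article bounds what a controller gains from knowing the future motion of a compact state constraint, when the constraint is moved by a connected Lie group under which the dynamics are equivariant. Given a rate, and bounds on the Lipschitz constant and the ascent of a Control Barrier Function (CBF), we specify one test motion of finite duration. Suppose that this motion admits a shiftable time-varying CBF with these bounds, designed with full knowledge of the motion. Then a single time-invariant CBF serves all motions of the same rate, for all time and without preview. The price is an enlargement of the constraint along the group orbits by an explicit margin. The margin is linear in a covering number of the constraint, and an example shows that this order is necessary. No controllability or convexity is assumed, and input constraints and disturbances are allowed. For planar translations, finitely many laps on one large circle suffice as a test. Equivariance cannot be dropped: we give a system that follows every known motion of unit rate with a common error bound, but has no such bound for unknown motions of any positive rate.

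**Index Terms.** Control Barrier Functions, Time-Varying Constraints, Symmetry in Control Systems, Preview Control, Converse Theorems.

## I. Introduction

A vehicle that has to stay close to a moving platform rarely knows where the platform will go next. Often it knows only a bound on the platform's speed. If the vehicle is underactuated or its inputs are limited, this ignorance looks costly, since a maneuver may have to be prepared long before it is needed.

Control Barrier Functions (CBFs) [1], [2] offer two routes to such problems. The first treats time as a state and computes a function $B(t,x)$ for one known motion of the constraint. This function may exploit the entire future of the motion. The second is the decoupled design of Wiltz and Dimarogonas [3], which builds on [4], [5]. If the constraint is moved by equivariances $D(\cdot;p)$ of the dynamics, one time-invariant shiftable CBF $b$ yields the time-varying CBFs

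$$B(t,x)=b\big(D(x;\boldsymbol p(t))\big)+\boldsymbol\lambda(t)\tag{1}$$

for all $\boldsymbol p$ and $\boldsymbol\lambda$ that obey a rate bound determined by $b$. That bound is a sufficient condition. It leaves open whether the first route can handle faster constraints than every function of the form (1).

In this article, we show that it cannot, up to a bounded enlargement of the constraint. We assume that the constraint is compact, that the equivariances form a connected Lie group, and that the CBF of the first route is shiftable and uniformly Lipschitz continuous. Our results are the following.

1. If one explicit test motion of rate $v$ admits such a CBF, then some $b$ makes (1) a time-varying CBF for all motions of rate $v$ (Theorem 5). The test has finite duration and depends on the constants of the CBF. The initial safe set, the input and disturbance sets, and all group-invariant state constraints are retained. The moving constraint is enlarged along the orbits by an explicit margin.
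2. Consequently, if the size of the constraint is left free, both routes admit the same rates. A single generic motion decides whether a rate is admissible (Corollary 6).
3. The conclusion fails without equivariance (Proposition 8). With equivariance, the linear dependence of the margin on a covering number of the constraint is optimal (Proposition 9).

The difficulty is that a CBF designed with foresight may commit the state to the future of the motion, and no controllability is available to undo a wrong commitment. We show that the given CBF itself contains a way to recover. Equivariance makes this recovery available at every position, and its duration does not depend on the length of the next maneuver.

The value of preview for safety has been studied in [6], [7]. For a class of linear systems with convex constraints, [7] proves that the gap between finite and infinite preview decays exponentially. We compare infinite preview with no preview, for nonlinear systems. The method in [8] computes a causal tracking error bound from a differential game, whereas our hypothesis involves only one known motion.

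Several ingredients of the proof are borrowed. Composing funnels goes back to [9], and composing maneuvers or funnels modulo symmetries to [10], [11]. There a composable library is designed, whereas here its existence is derived. CBFs are built from transformed copies of a given CBF in [5]. The link between recurrence and controllability is classical [12], and rank arguments on finite abstractions are standard in symbolic control [13]. Our examples use the device, familiar from games with lookahead [14], of forcing a player to guess a distant event.

*Notation:* Sets are calligraphic and time functions boldface. We write $\operatorname{sat}(s)=\min\{0,\max\{-1,s\}\}$. For locally Lipschitz continuous $\phi$, the Dini derivative is
$$d\phi(t,x;1,\xi)=\liminf_{\varepsilon\downarrow0}\frac{\phi(t+\varepsilon,x+\varepsilon\xi)-\phi(t,x)}{\varepsilon}.$$
An extended class $\mathcal K_e$ function is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

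## II. Background

We study the system

$$\dot x=f(x,u,w),\qquad u\in\mathcal U,\quad w\in\mathcal W,\tag{2}$$

with input $u$ and disturbance $w$. The state space $\mathcal X$ is $\mathbb R^n$, where some coordinates may be periodic. The function $f$ is continuous and locally Lipschitz continuous in $x$. Both $\mathcal U$ and $\mathcal W$ are nonempty, and $\mathcal W$ is compact. A singleton $\mathcal W$ gives the undisturbed case considered in [3].

### A. Equivariances

Let a connected Lie group $\mathcal P$ with identity $e$ act smoothly on $\mathcal X$. We write the action as $px$ and set $D(x;p)=p^{-1}x$.

**Definition 1** (Equivariant Dynamics). System (2) is *equivariant* if for every $p\in\mathcal P$ there are bijections $D_u(\cdot;p)$ of $\mathcal U$ and $D_w(\cdot;p)$ of $\mathcal W$ with
$$f\big(D(x;p),D_u(u;p),D_w(w;p)\big)=\frac{\partial D}{\partial x}(x;p)\,f(x,u,w).$$

Fix a left-invariant Riemannian metric on $\mathcal P$ with distance $\operatorname{dist}$. Put $|p|=\operatorname{dist}(e,p)$ and $\mathcal B_R=\{p\mid |p|\le R\}$. Then $|p^{-1}|=|p|$ and $|pq|\le|p|+|q|$. The balls $\mathcal B_R$ are compact, and any two points are joined by a shortest path.

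A *motion of rate $v$* is a $v$-Lipschitz curve $\boldsymbol p$ in $\mathcal P$ with $\boldsymbol p(0)=e$. Together with a compact set $\mathcal H\subseteq\mathcal X$, it defines the constraint $x\in\boldsymbol p(t)\mathcal H$. We call $\mathcal B_R\mathcal H=\{py\mid p\in\mathcal B_R,\ y\in\mathcal H\}$ the enlargement of $\mathcal H$ by the *margin* $R$.

### B. CBFs in the Dini Sense

The ascent of $\phi$ that the input can guarantee is
$$\mathcal L\phi(t,x)=\sup_{u\in\mathcal U}\inf_{w\in\mathcal W}d\phi\big(t,x;1,f(x,u,w)\big).$$
We use the same symbol for time-invariant functions. The next definition follows [3], [4], except that disturbances are included and the domain may move with time.

**Definition 2** (Time-Varying and Shiftable CBF). Let $B$ be locally Lipschitz continuous, with $\{x\mid B(t,x)\ge0\}$ nonempty and compact for each $t$. Then $B$ is a *time-varying CBF* if $\mathcal LB\ge-\alpha(B)$ for some extended class $\mathcal K_e$ function $\alpha$, on a set of pairs $(t,x)$ that contains $\{B\ge0\}$. It is *$\Lambda$-shiftable* if this set contains $\{B\ge-\Lambda\}$, where $\Lambda>0$.

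Only one layer of level sets of the given CBF will matter, so we normalize it.

**Definition 3** (Certificate). Let $\mathcal H$ be compact, $a>0$ and $\ell\ge\max\{1,a\}$. A *certificate with data $(\mathcal H,\ell,a)$* for a motion $\boldsymbol p$ on $[0,T]$ is a function $V:[0,T]\times\mathcal X\to[-1,0]$ with the following properties.

- (C1) $\mathcal LV(t,x)\ge a$ whenever $t<T$ and $-1<V(t,x)<0$.
- (C2) Each set $\mathcal C(t)=\{x\mid V(t,x)=0\}$ is nonempty, and $V(t,x)=-1$ for $x\notin\boldsymbol p(t)\mathcal H$.
- (C3) The maps $t\mapsto V(t,x)$ and $y\mapsto V(t,\boldsymbol p(t)y)$ are $\ell$-Lipschitz.

Certificates on $[0,\infty)$ are defined in the same way.

Let $B$ be a $\Lambda$-shiftable time-varying CBF with $\{B(t,\cdot)\ge-\Lambda\}\subseteq\boldsymbol p(t)\mathcal H$ that is uniformly Lipschitz continuous in the sense of (C3). Then $V=\operatorname{sat}(1+2B/\Lambda)$ is a certificate with $a=-2\alpha(-\Lambda/2)/\Lambda$. We stress that $V(t,\cdot)$ may depend on the whole motion, including its future.

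### C. Auxiliary Result on Dini Derivatives

**Lemma 1.** Let $\phi$ and $\tilde\phi$ be locally Lipschitz continuous.

(a) If $\tilde\phi(t,x)=\phi(t,x)$, and $\tilde\phi\ge\phi$ near $(t,x)$ at times not less than $t$, then $\mathcal L\tilde\phi(t,x)\ge\mathcal L\phi(t,x)$.

(b) $\mathcal L\min\{0,\phi\}\ge\min\{0,\mathcal L\phi\}$.

(c) If (2) is equivariant, $q\in\mathcal P$ and $\phi^q(t,x)=\phi(t,q^{-1}x)$, then $\mathcal L\phi^q(t,x)=\mathcal L\phi(t,q^{-1}x)$.

*Proof.* Part (a) follows by comparing difference quotients. So does (b), since $\min\{0,s'\}-\min\{0,s\}\ge\min\{0,s'-s\}$. For (c), note that
$$q^{-1}\big(x+\varepsilon f(x,u,w)\big)=q^{-1}x+\varepsilon f\big(q^{-1}x,D_u(u;q),D_w(w;q)\big)+o(\varepsilon).$$
The remainder does not affect the Dini derivative of a locally Lipschitz continuous function, and $D_u$, $D_w$ are bijections. ∎

## III. Main Results

Throughout this section, (2) is equivariant. Fix a rate $v>0$ and data $(\mathcal H,\ell,a)$. We define the test motions, cut a certificate for one of them into segments, and assemble a time-invariant CBF from transformed copies of these segments.

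### A. Test Motions

Partition $\mathcal H$ into $N$ *cells* and choose $r\ge0$ such that any two points $y,y'$ of a cell satisfy

$$\|\sigma^{-1}y-y'\|\le\frac1{8\ell}\quad\text{for some }\sigma\in\mathcal B_r.\tag{3}$$

This is always possible with $r=0$. A larger $r$ lets $N$ count cells modulo the group. For instance, if $\mathcal P$ translates the position of a vehicle, we may take for $r$ the extent of $\mathcal H$ in position and subdivide only the remaining coordinates. If the action is transitive, we may take $N=1$.

By compactness, there is a finite set $\Sigma\subseteq\mathcal B_r$ such that (3) holds with some $\sigma\in\Sigma$ and the bound $1/(4\ell)$. Also choose $\ell_D\ge1$ with $\|\sigma^{-1}y-y\|\le\ell_D|\sigma|$ for all $y\in\mathcal H$ and $\sigma\in\mathcal B_1$. Define

$$\begin{gathered}
\eta=\frac a{2\ell},\qquad \Delta=\frac1a,\qquad \tau=(1+\eta)\Delta,\qquad \delta=\min\Big\{\frac{v\tau}2,\frac1{8\ell\ell_D}\Big\},\\
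S=\Big\lceil\frac{N(v\tau+r)}\delta\Big\rceil,\qquad J=\Big\lceil\frac{16S}\eta\Big\rceil,\qquad m=N+S+J,\\
L=Jv\tau,\qquad \rho=\frac{\eta L}8,\qquad v_+=\Big(1+\frac\eta4\Big)v.
\end{gathered}$$

A *step* is a time interval of length $\tau$. We will see that each step of a certificate can be run in the shorter time $\Delta$, and that it can afterwards be displaced by $2\delta$. The constants satisfy

$$2N(v\tau+r)\le\frac\rho2,\qquad v_+m\Delta\le L-2\rho.\tag{4}$$

Indeed, $2N(v\tau+r)\le2S\delta\le Sv\tau\le\eta L/16$. This also gives $N\le S$, and hence $m\le(1+\eta/8)J$. The second inequality now follows from $(1+\eta/4)(1+\eta/8)\le(1+\eta)(1-\eta/4)$, which holds since $\eta\le1/2$.

Fix a finite set $\mathcal G\subseteq\mathcal B_L$ of *goals* such that every point of $\mathcal B_L$ is within $\rho$ of a goal. By following a shortest path from $q$ to $e$, we find for every $q\in\mathcal P$ a goal $g$ with

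$$|qg|\le\max\{|q|-L,0\}+\rho.\tag{5}$$

The *block* of a goal $g$ is the following piece of motion. It rests for $S$ steps at its current value $q$. It then moves to $qg$ in $J$ steps, at constant speed along the translate of a fixed shortest path from $e$ to $g$. A *lap* consists of the blocks of all goals in a fixed order and one further step of rest. Let $\boldsymbol p^*$ consist of $N$ laps.

The *increments* of a motion are $\gamma_k=\boldsymbol p(k\tau)^{-1}\boldsymbol p((k+1)\tau)$. Those of $\boldsymbol p^*$ are denoted by $\gamma_k^*$.

**Definition 4** (Test Motion). A motion of rate $v$ on $[0,NM\tau]$ is a *test motion* in either of the following cases.

- (T1) $M$ is the number of steps in a lap of $\boldsymbol p^*$, and $\operatorname{dist}(\gamma_k,\gamma_k^*)\le\delta$ for all $0\le k<NM$.
- (T2) $\mathcal P$ is the Euclidean plane $\mathbb R^2$, $M\ge48\pi J/\eta$ is an integer, and the motion runs at speed $v$ through $N$ laps of a circle of circumference $Mv\tau$.

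### B. Switching between Segments

Let $V$ be a certificate with data $(\mathcal H,\ell,a)$ for a test motion $\boldsymbol p$. Put $p_k=\boldsymbol p(k\tau)$ and $V_k(y)=V(k\tau,p_ky)$. For $0\le k<NM$ and $s\in[0,\Delta]$, define the *segment*
$$\psi_k(s,y)=\min\Big\{0,\;V\big(k\tau+(1+\eta)s,\,p_ky\big)+\frac34-\frac{as}2\Big\}.$$
It spends half of the ascent $a$ on running faster. The other half is spent on a uniform shift as in [4].

**Lemma 2.** Suppose that $\psi_k(s,y)>-1/4$. Then $y\in\mathcal B_{v\tau}\mathcal H$. If $s<\Delta$, then $\mathcal L\psi_k(s,y)\ge0$. If $s=\Delta$, then $V_{k+1}(\gamma_k^{-1}y)>-1/2$.

*Proof.* Let $t=k\tau+(1+\eta)s$. The hypothesis gives $V(t,p_ky)>-1+as/2$. For $s=\Delta$, this is the last claim. By (C2), it also gives $y\in p_k^{-1}\boldsymbol p(t)\mathcal H\subseteq\mathcal B_{v\tau}\mathcal H$.

Let $s<\Delta$. If $V(t,p_ky)=0$, then $\psi_k$ vanishes near $(s,y)$. Otherwise (C1) applies. By (C3), the factor $1+\eta$ lowers every Dini derivative by at most $\eta\ell=a/2$. By Lemma 1(c), the second entry of the minimum therefore has guaranteed ascent at least $a-a/2-a/2=0$. Lemma 1(b) completes the proof. ∎

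At the end of a segment, we may pass to any segment that starts in the current cell. For $0\le k\le NM$, let $\mathcal A_k$ be the set of cells that meet $\{V_k\ge-1/2\}$. It is nonempty by (C2).

The unions $\mathcal A_0\cup\mathcal A_M\cup\dots\cup\mathcal A_{jM}$ for $j=0,\dots,N$ are $N+1$ nested nonempty subsets of a set with $N$ elements. Hence there is $j<N$ with
$$\mathcal A_{(j+1)M}\subseteq\mathcal A_0\cup\mathcal A_M\cup\dots\cup\mathcal A_{jM}.$$
Put $\mathcal I=\{0,\dots,(j+1)M-1\}$. With all congruences taken modulo $M$, we obtain

$$\mathcal A_{k+1}\subseteq\bigcup_{k'\in\mathcal I,\ k'\equiv k+1}\mathcal A_{k'}\qquad\text{for all }k\in\mathcal I.\tag{6}$$

The cell in which a segment ends is not known in advance, so we let an opponent choose it. A *round* at an index $k\in\mathcal I$ begins with the opponent revealing a cell in $\mathcal A_{k+1}$. The controller then has two options.

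- It may *continue* to $k'=k+1$, provided that $k+1\in\mathcal I$. In this case the controller chooses $\sigma\in\mathcal B_{2\delta}$.
- It may *switch* to any $k'\in\mathcal I$ such that $\mathcal A_{k'}$ contains the revealed cell. In this case the opponent chooses $\sigma\in\Sigma$.

The *displacement* of the round is $\gamma_k\sigma$, and the next round is played at $k'$. The displacement of several rounds is the product of their displacements, from left to right.

**Lemma 3.** Let $k\in\mathcal I$ and $\psi_k(\Delta,y)>-1/4$. The opponent can play the round at $k$ such that, whatever the controller does,
$$\psi_{k'}\big(0,(\gamma_k\sigma)^{-1}y\big)=0.$$

*Proof.* Let $y'=\gamma_k^{-1}y$. We need $V_{k'}(\sigma^{-1}y')\ge-3/4$. Lemma 2 gives $V_{k+1}(y')>-1/2$. Thus $y'\in\mathcal H$, and its cell belongs to $\mathcal A_{k+1}$. The opponent reveals this cell.

If the controller continues, then $V_{k+1}(\sigma^{-1}y')\ge-1/2-2\delta\ell\ell_D\ge-3/4$. If it switches, the cell contains a point $y''$ with $V_{k'}(y'')\ge-1/2$. The opponent chooses $\sigma\in\Sigma$ with $\|\sigma^{-1}y'-y''\|\le1/(4\ell)$, and (C3) gives the claim. ∎

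The next lemma takes the place of a controllability assumption. Its point is that any part of the test can be reached in $N$ rounds, however long a lap is.

**Lemma 4.** For every $k\in\mathcal I$ and $g\in\mathcal G$, the controller has a strategy starting at $k$ with the following properties against every opponent. It stops after at least one and at most $m$ rounds. The final displacement is within $\rho$ of $g$, and all intermediate displacements lie in $\mathcal B_{2L}$.

*Proof.* We first show that, for any $k_0$, the controller can reach an index congruent to $k_0$ in at least one and at most $N$ rounds. Define the *rank* of a cell as the least $i\ge0$ such that the cell belongs to $\mathcal A_{k'}$ for some $k'\in\mathcal I$ with $k'\equiv k_0-i$. By (6), every cell that can be revealed has a rank.

The controller always switches to an index $k'$ that attains the rank $i$ of the revealed cell. If $i=0$, it has arrived. Otherwise, by (6), the next revealed cell has rank at most $i-1$. Hence no cell is revealed twice, and at most $N$ rounds are played. The displacement $\omega$ accumulated at any point of this phase satisfies
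$$|\omega|\le N(v\tau+r)\le\min\{S\delta,\rho/4\}.$$

*Case (T1).* Let $k_0$ be the index at which the block of $g$ begins. After the first phase, the controller continues through this block. That is allowed because the block ends before its lap does.

During the first $S$ rounds of the block, $|\gamma_k|\le\delta$. The controller can therefore realize any displacement in $\mathcal B_\delta$ per round. It uses these rounds to lead the total displacement from $\omega$ back to $e$ along a shortest path. In the remaining $J$ rounds it realizes the displacements $\gamma_k^*$, whose product is $g$. At most $N+S+J=m$ rounds are played, and the displacement stays in $\mathcal B_L$.

*Case (T2).* Write $g=|g|\xi$ with a unit vector $\xi$. Choose $k_0$ such that the angle between $\dot{\boldsymbol p}(k_0\tau)$ and $\xi$ is at most $\pi/M$. After the first phase, the controller plays $i=\lfloor|g|/(v\tau)\rfloor\le J$ further rounds. It continues with $\sigma=0$, except at the last index of $\mathcal I$, where it switches to an index congruent to $0$ by (6). This happens at most once, since $J\le M$.

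The increments of these rounds sum to the chord of an arc of length $iv\tau\le L$. Along this arc, the tangent makes an angle of at most $3\pi J/M$ with $\xi$. So the chord differs from $iv\tau\xi$ by at most $3\pi JL/M\le\rho/2$. The first phase, the possible switch and the rounding contribute an error of at most $N(v\tau+r)+r+v\tau$, which is at most $\rho/2$ by (4). All intermediate displacements have length at most $L+\rho/2$. ∎

### C. One Known Motion Yields All Unknown Motions

We now take the maximum of all transformed segments, each lowered by the cost that remains after it.

**Theorem 5.** Let (2) be equivariant under the connected Lie group $\mathcal P$. Let a rate $v>0$, data $(\mathcal H,\ell,a)$ and constants $N,r,\ell_D$ be given as in Section III-A. Suppose that one test motion has a certificate with these data, and let $\mathcal C(0)$ be its initial safe set. Put

$$R=6L\le C\,N\Big(r+\frac va\Big)\frac\ell a\Big(1+\frac{\ell\ell_Dv}a\Big),\tag{7}$$

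where $C$ is an absolute constant. Then for every $\Lambda>0$ there is a time-invariant $\Lambda$-shiftable CBF $b$ with the following properties.

(i) For each $x$, the map $p\mapsto b(D(x;p))$ is $1$-Lipschitz. Moreover, $\mathcal Lb(x)\ge v_+>v$ whenever $-\Lambda\le b(x)\le L$.

(ii) $\mathcal C(0)\subseteq\{b\ge0\}$, and $\{b\ge-\lambda\}\subseteq\mathcal B_{R+\lambda}\mathcal H$ for all $\lambda\in[0,\Lambda]$.

(iii) The function (1) is a time-varying CBF for all locally Lipschitz continuous $\boldsymbol p:[0,\infty)\to\mathcal P$ and $\boldsymbol\lambda:[0,\infty)\to[0,\Lambda]$ with

$$\|\dot{\boldsymbol p}(t)\|-\dot{\boldsymbol\lambda}(t)\le v\quad\text{for almost all }t.\tag{8}$$

In particular, this covers every motion of rate $v$ with $\boldsymbol\lambda\equiv0$.

*Proof.* The bound in (7) follows from $J\le17S/\eta$, $S\le2N(v\tau+r)/\delta$, $v\tau/\delta\le2+8\ell\ell_Dv\tau$ and $\tau\le3/(2a)$.

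*Step 1: Construction.* Fix a strategy from Lemma 4 for each $k\in\mathcal I$ and $g\in\mathcal G$. A *node* $\nu$ is a history of play of one of these strategies after which another round is played. The empty history is the *root* of the strategy. There are finitely many nodes, since the opponent has finitely many choices in each round.

For a node $\nu$, let $k_\nu$ be the current index, and let $m_\nu\ge1$ be $m$ minus the number of rounds played. Let $o_\nu=g^{-1}\omega$, where $g$ is the goal and $\omega$ the displacement so far. Then $|o_\nu|\le3L$. With $\kappa=5(\Lambda+2L)$, define for $q\in\mathcal P$ and $s\in[0,\Delta]$

$$F_{\nu,q,s}(x)=\kappa\,\psi_{k_\nu}\big(s,(qo_\nu)^{-1}x\big)-|q|-v_+(m_\nu\Delta-s).\tag{9}$$

Here $q$ is the point at which the current maneuver aims, and $m_\nu\Delta-s$ bounds its remaining time. Set
$$F=\max_{\nu,q,s}F_{\nu,q,s},\qquad b=F+2L.$$

All three terms in (9) are nonpositive. Taking $q=e$ gives $F\ge-\kappa-L$, so only $q\in\mathcal B_{\kappa+L}$ matters. Hence the maximum is attained and $b$ is locally Lipschitz continuous.

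If $b(x)\ge-\Lambda$, then $F(x)\ge-\kappa/5$. At every maximizer the segment in (9) then has a value of at least $-1/5$, so Lemmas 2 and 3 apply to it.

To evaluate $F(p^{-1}x)$, substitute $q'=pq$. Then $p$ enters (9) only through the term $-\operatorname{dist}(p,q')$. This proves the Lipschitz claim in (i).

*Step 2: Starting a maneuver.* Suppose that $\psi_k(0,\hat q^{-1}x)=0$ for some $k\in\mathcal I$ and $\hat q\in\mathcal P$. Choose a goal $g$ for $\hat q$ by (5). Let $\nu$ be the root of the strategy for $(k,g)$, so that $o_\nu=g^{-1}$ and $m_\nu=m$. By (4) and (5),

$$F_{\nu,\hat qg,0}(x)=-|\hat qg|-v_+m\Delta\ge\rho-\max\{|\hat q|,L\}.\tag{10}$$

*Step 3: Proof of (ii).* If $x\in\mathcal C(0)$, then $\psi_0(0,x)=0$. Inequality (10) with $\hat q=e$ gives $b(x)\ge L$.

If $b(x)\ge-\lambda\ge-\Lambda$, then a maximizer has $|q|\le2L+\lambda$. Lemma 2 and $v\tau\le L$ give
$$x\in qo_\nu\mathcal B_{v\tau}\mathcal H\subseteq\mathcal B_{6L+\lambda}\mathcal H.$$
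In particular, the sets $\{b\ge-\lambda\}$ are nonempty and compact.

*Step 4: Ascent.* Let $-\Lambda\le b(x)\le L$, so that $F(x)\le-L$. We claim that some maximizer has $s<\Delta$.

Suppose that $(\nu,q,\Delta)$ is a maximizer, and put $y=(qo_\nu)^{-1}x$. Play the round at $\nu$, with the controller following its strategy and the opponent following Lemma 3. Let $k'$ and $\sigma$ be the outcome, and put $\hat q=qo_\nu\gamma_{k_\nu}\sigma$. Then $\psi_{k'}(0,\hat q^{-1}x)=0$. There are two cases.

- The strategy goes on at a node $\nu'$. Then $k_{\nu'}=k'$, $qo_{\nu'}=\hat q$ and $m_{\nu'}=m_\nu-1$. Hence
$$F_{\nu',q,0}(x)=-|q|-v_+(m_\nu-1)\Delta\ge F_{\nu,q,\Delta}(x).$$
- The strategy stops. Then its displacement is within $\rho$ of its goal, so $|\hat q|\le|q|+\rho$. By (10), some term with $s=0$ is at least $-\max\{|q|,L\}$. This is at least $F(x)$, because $F(x)\le-|q|$ and $F(x)\le-L$.

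In both cases there is a maximizer with $s=0$, which proves the claim.

Now let $(\nu,q,s)$ be a maximizer with $s<\Delta$. The function $(t,x')\mapsto F_{\nu,q,s+t}(x')$ lies below $F$ for small $t\ge0$ and touches it at $(0,x)$. Lemma 1(a), (c) and Lemma 2 give
$$\mathcal Lb(x)\ge\kappa\,\mathcal L\psi_{k_\nu}\big(s,(qo_\nu)^{-1}x\big)+v_+\ge v_+.$$
This completes (i).

*Step 5: Proof of (iii).* Integrating (8) and using the Lipschitz claim in (i), we obtain for $\varepsilon\ge0$
$$B(t+\varepsilon,x')\ge b\big(\boldsymbol p(t)^{-1}x'\big)+\boldsymbol\lambda(t)-v\varepsilon.$$
Lemma 1 therefore yields

$$\mathcal LB(t,x)\ge\mathcal Lb\big(\boldsymbol p(t)^{-1}x\big)-v.\tag{11}$$

On the compact set $\{b\ge-\Lambda\}$ we have $\mathcal Lb\ge-c$ for some $c>0$, as is seen by fixing any input. Define $\alpha(\xi)=(v_+-v)\xi/\Lambda$ for $\xi\le0$ and $\alpha(\xi)=(c+v)\xi/L$ for $\xi\ge0$.

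Consider the pairs $(t,x)$ with $b(\boldsymbol p(t)^{-1}x)\ge-\Lambda$. They include all pairs with $B\ge0$, and they satisfy $B\ge-\Lambda$. If $B\le L$, then (i) and (11) give $\mathcal LB\ge v_+-v\ge-\alpha(B)$. If $B>L$, then $\mathcal LB\ge-c-v\ge-\alpha(B)$. This proves (iii). The case $\boldsymbol p\equiv e$, $\boldsymbol\lambda\equiv0$ shows that $b$ is a $\Lambda$-shiftable CBF. ∎

Condition (8) has the form of the rate condition in [3, Thm. 5]. The product of Lipschitz constants there is replaced by the Lipschitz constant along the orbits, which equals one. The right-hand side is the full rate of the test motion.

*Remark 1.* The margin acts only along the orbits. If $\mathcal H$ lies in a $\mathcal P$-invariant set, then so does $\{b\ge-\Lambda\}$. Under translations, for example, limits on velocities, attitudes and joint angles are kept exactly.

*Remark 2.* The circle in (T2) may be arbitrarily large, so its acceleration may be arbitrarily small. The conclusion nevertheless covers motions that stop or reverse instantaneously.

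### D. Admissible Rates

A test motion depends on the data of its certificate. On an infinite horizon, this dependence can be removed.

Call a motion $\boldsymbol p$ of rate $v$ on $[0,\infty)$ *rich* if it approximately contains every finite motion of that rate. That is, for each motion $\boldsymbol q$ of rate $v$ on an interval $[0,T]$ and each $\varepsilon>0$, there is $t_0\ge0$ with
$$\operatorname{dist}\big(\boldsymbol p(t_0)^{-1}\boldsymbol p(t_0+t),\boldsymbol q(t)\big)<\varepsilon\qquad\text{for all }t\in[0,T].$$

The motions of rate $v$ form a compact metric space under locally uniform convergence. For fixed $(\boldsymbol q,\varepsilon)$, the above condition is open. It is also dense, since $\boldsymbol q$ can be appended to any initial piece of a motion. Countably many pairs $(\boldsymbol q,\varepsilon)$ suffice. By Baire's theorem, the rich motions thus form a dense $G_\delta$ set, which does not depend on the system.

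**Corollary 6.** Let (2) be equivariant under the connected Lie group $\mathcal P$, and let $v>0$. The following are equivalent.

(a) Some rich motion of rate $v$ has a certificate on $[0,\infty)$, with some data.

(b) Every motion of rate $v$ has a certificate on $[0,\infty)$, with data that may depend on the motion.

(c) There are $\Lambda>0$, $v_+>v$ and a time-invariant $\Lambda$-shiftable CBF $b$ such that $\{b\ge-\Lambda\}$ is compact, each map $p\mapsto b(D(x;p))$ is $1$-Lipschitz, and $\mathcal Lb\ge v_+$ on $\{-\Lambda\le b\le0\}$.

*Proof.* Assume (a), with a certificate $V$ for a rich motion $\boldsymbol p$. Construct $\boldsymbol p^*$ from the data of $V$. By richness and the continuity of the group operations, some window $t\mapsto\boldsymbol p(t_0)^{-1}\boldsymbol p(t_0+t)$ satisfies (T1). By Lemma 1(c), the function $V(t_0+t,\boldsymbol p(t_0)x)$ is a certificate for this window with the same data. Theorem 5 gives (c).

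Assume (c), and let $\boldsymbol p$ have rate $v$. By (11), the function $\operatorname{sat}\big(b(\boldsymbol p(t)^{-1}x)/\Lambda\big)$ is a certificate with $\mathcal H=\{b\ge-\Lambda\}$, $a=(v_+-v)/\Lambda$ and a sufficiently large $\ell$. This gives (b).

Finally, (b) implies (a) because rich motions exist. ∎

Each rate therefore falls into one of two classes. Either one decoupled CBF handles all motions of that rate, or a generic motion of that rate has no certificate for any compact constraint, even when the motion is known in advance.

### E. Time-Varying Constraints

The curve $\boldsymbol p$ in Theorem 5(iii) need not be the motion of a physical object. Let $\mathcal F(t)$ be any time-varying free space, for example the complement of several moving obstacles. Suppose that a planner generates online a motion of rate $v$ with $\boldsymbol p(t)\mathcal B_R\mathcal H\subseteq\mathcal F(t)$. Then $b(D(x;\boldsymbol p(t)))$ is a time-varying CBF whose safe set lies in $\mathcal F(t)$. The planner needs no model of (2) beyond $v$ and the set $\mathcal B_R\mathcal H$.

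The hypothesis, in contrast, concerns a compact constraint. A CBF for the avoidance of one obstacle is not a certificate in the sense of Definition 3. We also make no claim that the maximum over (9) is cheap to evaluate.

## IV. Examples

Two examples show that neither the equivariance nor the margin can be removed from Theorem 5. Both are undisturbed, and in both $\mathcal P=\mathbb R$ translates one coordinate $z$ of the state.

We say that a system *tracks causally at rate $v$ with error $E$* if there is a nonempty set $\mathcal T$ of pairs $(x,p)$ with $|z-p|\le E$ and the following property. From each pair in $\mathcal T$, and for each $v$-Lipschitz continuation of $p$, some input keeps the pair in $\mathcal T$. Every causal controller with error bound $E$ provides such a set, namely the pairs that it visits.

A function $b$ as in Theorem 5 provides one as well, namely $\{(x,p)\mid b(D(x;p))\ge0\}$. To see this, recall the viability theorem [15, Ch. 3]: for a continuous, bounded velocity map with nonempty compact convex values, a closed set is viable if some admissible velocity lies in its contingent cone at each of its points. The examples have such velocity maps. By (11), the tangency condition holds for the set $\{B\ge0\}$ in the time-augmented state space.

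### A. A Road with One-Way Gates

Let the set of *junctions* $\mathcal Z\subseteq\mathbb Z$ contain $0$ and be unbounded in both directions, with gaps of length at least $2$. In the $(\zeta,\theta)$-plane, define
$$\begin{gathered}
\mathcal O_0=\{(\zeta,0)\mid\operatorname{dist}(\zeta,\mathcal Z)\ge\tfrac12\},\\
\mathcal O_-=(\mathcal Z+\tfrac12)\times[0,\infty),\qquad\mathcal O_+=(\mathcal Z-\tfrac12)\times(-\infty,0].
\end{gathered}$$
Let $\chi_0,\chi_-,\chi_+$ be the distances to these sets, truncated at $1$. Consider

$$\dot\zeta=\chi_+u_+-\chi_-u_-,\qquad\dot\theta=\chi_0u_0,\qquad u_\pm\in[0,12],\quad|u_0|\le12.\tag{12}$$

The road has two lanes $\theta=\pm1/2$, connected only at the junctions. The gates $\mathcal O_-$ block leftward motion on the upper lane, and the gates $\mathcal O_+$ block rightward motion on the lower lane.

**Lemma 7.** (a) For each motion $\boldsymbol p$ of rate $1$, there is a piecewise linear, $2$-Lipschitz curve $\boldsymbol\xi=(\boldsymbol\zeta^*,\boldsymbol\theta^*)$ starting at $(0,1/2)$, with $|\boldsymbol\zeta^*-\boldsymbol p|\le2$ and $|\boldsymbol\theta^*|\le1/2$, that has the following property. At every point within $1/4$ of $\boldsymbol\xi(t)$, system (12) can realize every velocity within $1$ of the right derivative of $\boldsymbol\xi$ at $t$.

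(b) Let $c<c'$ be consecutive junctions, and let a trajectory start with $c+1/2<\zeta<c'-1/2$. If initially $\theta\ge0$, then $\zeta\ge c+1/2$ for as long as $\zeta<c'-1/2$. If initially $\theta\le0$, then $\zeta\le c'-1/2$ for as long as $\zeta>c+1/2$.

*Proof.* (a) Put $t_0=0$ and $i_0=0$. Let $t_{k+1}$ be the first time after $t_k$, if any, at which $|\boldsymbol p-i_k|=1$, and let $i_{k+1}=\boldsymbol p(t_{k+1})$. This defines a walk on $\mathbb Z$ with $t_{k+1}\ge t_k+1$.

Each time the walk leaves a junction, assign it a lane until its next visit to a junction. If it leaves to the right, take the upper lane when that next junction is the right neighbor, and the lower lane otherwise. If it leaves to the left, take the lower lane when that next junction is the left neighbor, and the upper lane otherwise. This choice uses foresight, and it ensures that no gate is crossed in its blocked direction.

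Starting at time $t_k$, $k\ge1$, the curve $\boldsymbol\xi$ changes lanes if required and then moves from $i_{k-1}$ to $i_k$, both at speed $2$. This takes at most one time unit. At all other times the curve rests. On $[t_k,t_{k+1}]$, both $\boldsymbol\zeta^*$ and $\boldsymbol p$ are within $1$ of $i_k$.

While moving right, the curve has distance at least $1/2$ from $\mathcal O_+$ and $\mathcal O_0$. Within $1/4$ of it, all velocities in $[0,3]\times[-3,3]$ are therefore available. Moving left is symmetric. While resting or changing lanes, the curve has distance at least $1/2$ from all three sets, and all of $[-3,3]^2$ is available.

(b) Let $\theta\ge0$ initially, and put $\phi=\max\{c+1/2-\zeta,0\}+\max\{-\theta,0\}$. As long as $\zeta<c'-1/2$, we have $\chi_-\le\phi$ where $\zeta<c+1/2$, and $\chi_0\le\phi$ where $\theta<0$. Hence $\dot\phi\le24\phi$ almost everywhere, and Gronwall's inequality gives $\phi\equiv0$. The second case is symmetric. ∎

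**Proposition 8.** Let the gaps of $\mathcal Z$ be unbounded, and let $z=\zeta$. Then all motions of rate $1$ have certificates for (12), with common data and a common initial safe set. However, (12) does not track causally with finite error at any positive rate.

*Proof.* By Lemma 7(a), the function $V(t,x)=\operatorname{sat}\big(1-8\|x-\boldsymbol\xi(t)\|\big)$ is a certificate with $\mathcal H=[-3,3]\times[-1,1]$, $\ell=16$ and $a=8$.

Suppose that the system tracks causally with error $E$. Choose consecutive junctions with $c'-c>2E+1$, and move $p$ to their midpoint. Then $c+1/2<\zeta<c'-1/2$. If $\theta\ge0$, move $p$ to the left at constant speed forever. The error bound keeps $\zeta<c'-1/2$, so Lemma 7(b) gives $\zeta\ge c+1/2$ for all time. This contradicts the error bound. If $\theta<0$, move $p$ to the right instead. ∎

All hypotheses of Theorem 5 except equivariance hold here, and its conclusion fails for every margin.

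### B. An Equivariant System That Needs a Large Margin

Now let $\mathcal Z=Q\mathbb Z$ for an integer $Q\ge2$, and regard $\zeta\in\mathbb R/Q\mathbb Z$ as an internal state. Augment (12) by the position

$$\dot z=\chi_+u_+-\chi_-u_-+u_z,\qquad|u_z|\le\tfrac1{10}.\tag{13}$$

The resulting system is equivariant under translations of $z$.

**Proposition 9.** For (12)–(13), every motion of rate $1$ has a certificate with $\mathcal H=[-3,3]\times(\mathbb R/Q\mathbb Z)\times[-1,1]$, $\ell=16$ and $a=4/5$. Causal tracking at rate $1$ requires an error $E\ge Q/6-1$.

*Proof.* With the minimum taken over all real representatives $\tilde\zeta$ of $\zeta$, put
$$V(t,x)=\operatorname{sat}\Big(1-8\min_{\tilde\zeta}\big\|\big(z-\tilde\zeta,\ \tilde\zeta-\boldsymbol\zeta^*(t),\ \theta-\boldsymbol\theta^*(t)\big)\big\|\Big).$$
The vector inside the norm is $2$-Lipschitz in time and in the state. Where its norm is below $1/4$, we have $|z-\boldsymbol p(t)|\le3$ and $|\theta|\le1$. There, by Lemma 7(a) and (13), its derivative can be assigned freely in the ball of radius $1/10$. This proves (C1)–(C3).

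Suppose that the system tracks causally with error $E$. Lift $\zeta$ to a continuous real function along each trajectory, and put $\hat p(t)=\zeta(0)+p(t)-p(0)$. By (13),
$$|\zeta(t)-\hat p(t)|\le2E+t/10.$$
Assume that $2E+3Q/20<(Q-1)/2$. Then $|\zeta-\hat p|<(Q-1)/2$ up to time $3Q/2$.

Within time $Q/2$, move $\hat p$ to the midpoint of a gap $[c,c+Q]$. By symmetry, suppose that $\theta\ge0$ at that moment. Move $\hat p$ to the left for time $Q$. Lemma 7(b) gives $\zeta\ge c+1/2$ throughout this phase. At its end, however, $\hat p=c-Q/2$ and hence $\zeta<c$. This contradiction shows that $E\ge7Q/40-1/4\ge Q/6-1$. ∎

In this example $\ell_D=1$, and we may take $r=0$ with $N$ at most a constant times $Q$. Theorem 5 gives a margin $R=O(Q)$. Proposition 9 shows that every valid margin is at least $Q/6-4$. The linear dependence on $N$ in (7) is therefore optimal, even when all motions have certificates.

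## V. Conclusion

For a compact constraint moved by a connected Lie group of equivariances, a shiftable, uniformly Lipschitz continuous CBF for one sufficiently varied known motion yields a decoupled CBF for all motions of the same rate. Knowledge of the future can reduce the room that the system needs, by an amount bounded in (7), but it cannot raise the admissible rate. Without equivariance, the same knowledge can decide whether bounded tracking is possible at all.

## References

[1] P. Wieland and F. Allgöwer, "Constructive safety using control barrier functions," *IFAC Proceedings Volumes*, vol. 40, no. 12, 2007.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, 2017.

[3] A. Wiltz and D. V. Dimarogonas, "Decoupled design of time-varying control barrier functions via equivariances," arXiv:2512.08607, 2025.

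[4] A. Wiltz and D. V. Dimarogonas, "On uniformly time-varying control barrier functions," arXiv:2509.15037, 2025.

[5] A. Wiltz and D. V. Dimarogonas, "Leveraging equivariances and symmetries in the control barrier function synthesis," arXiv:2509.04399, 2025.

[6] Z. Liu and N. Ozay, "On the value of preview information for safety control," arXiv:2103.10625, 2021.

[7] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[8] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE Conf. Decision and Control*, 2017.

[9] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, no. 6, 1999.

[10] E. Frazzoli, M. A. Dahleh, and E. Feron, "Maneuver-based motion planning for nonlinear systems with symmetries," *IEEE Trans. Robotics*, vol. 21, no. 6, 2005.

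[11] A. Majumdar and R. Tedrake, "Funnel libraries for real-time robust feedback motion planning," *Int. J. Robotics Research*, vol. 36, no. 8, 2017.

[12] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[13] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[14] M. Holtmann, Ł. Kaiser, and W. Thomas, "Degrees of lookahead in regular infinite games," *Logical Methods in Computer Science*, vol. 8, no. 3, 2012.

[15] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.
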